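# How Many Tokens Must Maxout Attention Keep? A Sharp Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sampling Foundational Transformer (SFT) lets every query attend to one shared sample of tokens, and it replaces the dot product with a pairwise maxout score. The first choice was made for speed and the second for ease of optimization. In this paper, we ask how many tokens such a sampler must keep in order to reproduce full maxout attention. Consider $n$ tokens, $h$ heads of width $d\ge2$, and values in a Euclidean unit ball of dimension at least $\varepsilon^{-2}$, and put $T=h2^d$. We prove that the smallest weighted sample with error $\varepsilon$ on every query has worst-case size

$$\Theta\Big(\min\Big\{n,\ \frac{T}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{T}\Big)\Big\}\Big).$$

No bound on queries or keys is assumed, a setting in which dot-product attention cannot discard any token. If the ReLU probability function of SFT is replaced by softmax, the answer becomes $\Theta(\min\{n,T/\varepsilon^2\})$. Both upper bounds come from a new partial coloring theorem for unions of prefixes of several linear orders.

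## 1 Introduction

A simple way to make a transformer cheaper is to keep a few key-value pairs and let all queries attend to them. For dot-product attention, this approach has a known obstruction. A suitable query can retrieve any single token, so no token can be safely discarded. Existing guarantees therefore bound the norms of queries and keys, and their sample sizes grow exponentially in that bound (Kochetkova et al., 2025; Liberty et al., 2026).

SFT (Nguyen et al., 2024) uses a shared sample together with the score $\sum_l\max(\mathbf q[l],\mathbf k[l])/\sqrt d$. Its authors analyze the convexity and gradients of the layer without sampling, and they study the sampling rate experimentally. This leaves a natural question about how the two components interact: **how large must the sample be when the score is maxout?**

In this work, we answer the question up to absolute constants. The starting point is that a maxout head ranks its keys in only $2^d$ basic ways. The tokens whose score exceeds a threshold always form a union of prefixes of these $2^d$ orders. The main difficulty is to approximate all such unions with *relative* error, at a cost *linear* in the number of orders.

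Our contributions are the following:

- Matching upper and lower bounds on the sample size of a multi-head maxout layer with the leaky ReLU probability function,
- Matching bounds for softmax, which show that the logarithmic dependence on $n$ is caused by the ReLU,
- A general relative-error sampling theorem for unions of prefixes of $M$ orders, with size linear in $M$ up to a necessary factor $\log(2+\varepsilon^2n/M)$,
- An explicit importance score, computed by sorting, that is optimal up to one further logarithm.

Complete proofs are given in Appendix B.

## 2 Related works

**Attention Coresets.** Kochetkova et al. (2025) compress softmax dot-product attention by vector balancing. For unit keys and values and queries of norm at most $\rho$, Liberty et al. (2026) obtain size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ and a nearly matching lower bound. Further bounds, constructions and streaming variants are given by O. Cohen (2026) and Chen et al. (2026a,b). These works concern the dot product and restrict either the norms or the key-query similarities. We are not aware of an earlier sample-size bound for the maxout score.

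**Sampling for Monotone Functions.** The closest predecessor of our general theorem is the universal monotone sample of E. Cohen (2015). Given one order, she samples with probability proportional to the inverse rank and pays a factor $\log n$, which is necessary for her guarantees. We use her reduction from monotone functions to thresholds. Merging $M$ such samples gives a guarantee for each fixed union of prefixes. For all unions at once, the sensitivity method (Feldman & Langberg, 2011; Braverman et al., 2016) multiplies the total sensitivity by the VC dimension. Both can be of order $M$ or more, so the resulting bound is at least quadratic in $M$. Restricting to maxout queries lowers the VC dimension but still loses factors that grow with $d$. Our theorem removes these losses. The decomposition into $2^d$ orders is the analogue of the embedding of $\ell_1^d$ into $\ell_\infty^{2^d}$ used by Gabow et al. (1984).

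**Sparsification.** Jambulapati et al. (2023) sparsify sums of norms to a size that is linear in the dimension up to logarithms. This applies to the denominator of our softmax variant. Reis & Rothvoss (2026) obtain linear size for sums of absolute values of linear forms. Neither statement covers threshold sets. Like the latter work, we iterate partial colorings (Beck, 1981) in a halving scheme (Matoušek et al., 1993). We also use the packing and chaining arguments of Dudley (1978), and round-robin picking from fair division. Repairing a random object by deleting its bad parts is familiar from sparse random graphs (Feige & Ofek, 2005). Our new ingredient is Lemma B.4, which controls whole sequences of such deletions.

## 3 Background

A layer has $n$ tokens and $h$ heads. In each head, token $j$ has a key $\mathbf k_j\in\mathbb R^d$, a value $\mathbf v_j\in\mathbb R^{d_v}$ with $\|\mathbf v_j\|\le1$, and a leak $c_j>0$. There is also a constant leak $c_0>0$. We omit the head index when it is clear.

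Let $\varphi:\mathbb R\to[0,\infty)$ be nondecreasing. For weights $w\in[0,\infty)^n$, define

$$\operatorname{Score}(\mathbf q,\mathbf k)=\frac1{\sqrt d}\sum_{l=1}^d\max(\mathbf q[l],\mathbf k[l]),$$

$$\operatorname{Attn}_w(\mathbf q)=\frac{\sum_jw_j\,\varphi(\operatorname{Score}(\mathbf q,\mathbf k_j))\,\mathbf v_j}{c_0+\sum_jw_j\big(\varphi(\operatorname{Score}(\mathbf q,\mathbf k_j))+c_j\big)}.$$

With $\varphi=\operatorname{ReLU}$ and $w=\mathbf 1$, this is the SFT head without sampling or relative positional encoding. The $c_j$ are its Softplus leak terms. The choice $\varphi=\exp$ gives leaky softmax.

**Definition 3.1.** A weight vector $w$ is an *$\varepsilon$-sample* if $\|\operatorname{Attn}_w(\mathbf q)-\operatorname{Attn}_{\mathbf 1}(\mathbf q)\|\le\varepsilon$ in every head and for every $\mathbf q\in\mathbb R^d$. Its *size* is its number of nonzero entries. We write $k^*_\varphi$ for the least $k$ such that every layer with parameters $n,h,d,d_v$ has an $\varepsilon$-sample of size at most $k$.

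As in SFT, one sample serves all heads and queries. SFT mixes pairs of tokens, whereas our samples attach weights to tokens. Theorem B.9 shows that mixing cannot improve the order of the bound for a single head at fixed accuracy.

## 4 Method

### 4.1 Overview

For $S\subseteq[d]$, write $\mathbf k(S)=\sum_{l\in S}\mathbf k[l]$. Choosing the larger entry in each coordinate gives

$$\sqrt d\,\operatorname{Score}(\mathbf q,\mathbf k)=\max_{S\subseteq[d]}\big(\mathbf k(S)+\mathbf q([d]\setminus S)\big).\tag{1}$$

For fixed $S$, the order of the tokens by $\mathbf k_j(S)$ does not depend on the query. This leads to the following abstraction.

**Definition 4.1.** An *order system* is a finite set $Y$ with $M$ linear orders. The orders are divided among heads, and each head assigns to every $j\in Y$ a vector of Euclidean norm at most one. A *prefix* is a possibly empty initial segment of an order. A *range* $R$ is a union of prefixes of orders of one specified head, whose vectors we denote by $\mathbf u_j^R$.

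Every subset $Y'\subseteq Y$ inherits an order system, with ranges $R\cap Y'$.

The order system of a layer has $Y=[n]$ and $M=h(2^d+1)$. Each head orders the tokens by decreasing $\mathbf k_j(S)$, once for each $S$, and also by decreasing $c_j$. Ties are broken arbitrarily. Its vectors are $\mathbf u_j=(\mathbf v_j,1)/\sqrt2$.

### 4.2 Importance Scores from a Draft

Let the $M$ orders take turns. In each round, every order picks its first element that has not yet been picked, until no element remains. We call this the *draft* and write $\rho(j)$ for the round in which $j$ is picked.

The importance score of token $j$ is $1/\rho(j)$. Given a parameter $B$, the *draft sampler* keeps each token independently with probability $p_j=\min\{1,B/\rho(j)\}$, and gives a kept token weight $1/p_j$.

The optimal sampler uses the draft differently. It protects the early picks, gives random signs to the other tokens, and then protects every range whose signs are unbalanced. It drops the unprotected tokens of one sign, doubles the weights of those of the other sign, and repeats.

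### 4.3 Theoretical Analysis Summary

All implied constants below are absolute.

**Theorem 4.2.** *Let $d\ge2$, $0<\varepsilon\le1/12$, $d_v\ge\varepsilon^{-2}$ and $T=h2^d$. Then*

$$k^*_{\operatorname{ReLU}}=\Theta\Big(\min\Big\{n,\frac T{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}T\Big)\Big\}\Big),\qquad k^*_{\exp}=\Theta\Big(\min\Big\{n,\frac T{\varepsilon^2}\Big\}\Big).$$

*The upper bounds hold for every $d_v$, and the first is achieved by one sample for all nondecreasing $\varphi\ge0$ simultaneously. For arbitrary $d_v\ge1$, the lower bounds hold with $\varepsilon^{-2}$ replaced by $\min\{d_v,\varepsilon^{-2}\}$.*

In particular, at fixed accuracy both bounds are sharp even for scalar values. The theorem combines Theorems B.7 and B.8. Its first upper bound follows from a statement that does not mention attention.

**Theorem 4.3.** *For every order system with $n$ elements and $M$ orders, and every $0<\varepsilon\le1$, there are weights $w\ge0$ with $O(M\varepsilon^{-2}\log(2+\varepsilon^2n/M))$ nonzero entries such that*

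$$\Big\|\sum_{j\in R}(w_j-1)\mathbf u_j^R\Big\|\le\varepsilon|R|\qquad\text{for every range }R.\tag{2}$$

For example, any $n$ points in $\mathbb R^M$ have a weighted subset of this size that counts the points outside every orthant $\{\mathbf x\le\mathbf t\}$ with relative error $\varepsilon$.

The proof has four steps:

- **Step 1:** After the early draft picks are protected, a range that still needs many prefixes must be large.
- **Step 2:** A sequence of ranges with few prefixes and small total size has small total discrepancy under random signs.
- **Step 3:** Hence the process of protecting unbalanced ranges stops early, which gives a partial coloring with relative error $O(\sqrt{M/N})$ on $N$ elements.
- **Step 4:** Repeating this within classes of equal weight gives the sample.

### 4.4 Complexity Analysis

- Computing all $M$ orders and the draft takes $O(Mn\log n)$ arithmetic operations.
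- The draft sampler is correct for all queries with probability $1-\delta$. Its expected size exceeds the bound of Theorem 4.3 by a factor $O(\log(Mn/\delta))$ (Theorem B.10).
- For a given list of queries, the optimal sampler need only test their superlevel sets and those of the leaks. The proofs then give an algorithm with expected polynomial running time that is correct on those queries.

## 5 Conclusion

We determined how many tokens a sampler must keep to reproduce maxout attention. The maxout score makes query-independent sampling possible without norm bounds. The cost is exponential in the head width, linear in the number of heads, and logarithmic in the sequence length. The logarithm disappears under softmax.

**Limitations and Future Works.**

- The results are worst-case bounds for one layer without masks or relative positional encodings, and we report no experiments.
- Compression is guaranteed only for narrow heads or long inputs. Taking $d$ to be the embedding size divided by $h$, the configurations of Nguyen et al. (2024) satisfy $n\le h(2^d-2)$. Theorem B.8 gives $k^*=n$ there, so a guarantee for those configurations would need assumptions on the data.
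- For $d_v\ll\varepsilon^{-2}$, we do not determine the dependence on $\varepsilon$.
- We do not know a polynomial-time construction that has optimal size and is correct for all queries.

## A Notations

| Symbol | Meaning |
|---|---|
| $[m]$ | The integers $1,\dots,m$ |
| $\mathbf 1,\ \mathbf 1_S,\ \mathbf e_i$ | All-ones vector, indicator of $S$, standard basis vector |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\log,\ \ln$ | Logarithms to base $2$ and base $e$ |
| $\operatorname{dist}(f,f')$ | Number of points at which two maps differ |
| $C_1,C_2$ | Absolute constants |

## B Theoretical Analysis

### B.1 Incompressibility of Other Attention Settings

We first record that the choice of score matters. The argument is the usual retrieval obstruction (see Liberty et al., 2026).

**Theorem B.1.** *Let $\varphi=\operatorname{ReLU}$. Replace the maxout score by the dot product with $d=3$, or by $\sum_l\min(\mathbf q[l],\mathbf k[l])$ with $d=2$. For every $n$, there is a head in which every $\frac12$-sample has size $n$.*

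*Proof.* Let all values equal the scalar $1$. For the dot product, take $\mathbf k_j=(2j,-j^2,1)$ and $\mathbf q_i=\beta(i,1,\frac12-i^2)$. The score is $\beta(\frac12-(i-j)^2)$. For the minimum, take $\mathbf k_j=\mathbf q_j=\beta(j+\frac12,-j)$. The score is $\beta(\frac12-|i-j|)$.

In both cases, only token $i$ has a positive score with $\mathbf q_i$. The full output tends to $1$ as $\beta\to\infty$, while the output is $0$ if $w_i=0$. ∎

### B.2 Partial Coloring of Unions of Prefixes

Fix an order system on $Y$, with $|Y|=N$ and $M$ orders.

**Theorem B.2.** *There is $x\in\{-1,0,1\}^Y$, with at least $N/4$ entries equal to $-1$, such that every range satisfies*

$$\Big\|\sum_{j\in R}x_j\mathbf u_j^R\Big\|\le C_2\sqrt{M/N}\,|R|.$$

We need two lemmas.

**Lemma B.3.** *If a prefix $P$ of order $a$ contains an element $j$ with $\rho(j)>K$, then $P$ contains the $K$ elements picked by $a$ in the first $K$ rounds of the draft.*

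*Proof.* The element $j$ was available at each of these picks, so each picked element precedes $j$ in order $a$. ∎

Put $m=10M$. A *cascade* is a sequence of ranges $R_1,\dots,R_t$, where $R_i$ is a union of $r_i\ge1$ prefixes, such that

$$\sum_ir_i\le m,\qquad\sum_i|R_i|\le2N.$$

Write $D_i=R_i\setminus(R_1\cup\dots\cup R_{i-1})$.

**Lemma B.4.** *For independent uniform signs $\sigma_j$,*

$$\mathbb E\max_{\text{cascades}}\ \sum_i\Big\|\sum_{j\in D_i}\sigma_j\mathbf u_j^{R_i}\Big\|\le C_1\sqrt{MN}.$$

*Proof.* Recording the sequence in which the prefixes occur would cost a factor $m!$, which is too large. We instead encode each cascade by a labeling of $Y$, and build small nets for these labelings.

**Step 1: Labelings.** Add empty prefixes to $R_1$ so that the cascade has exactly $m$ prefixes. Name them $P_1,\dots,P_m$ so that the index $a(s)$ of the order containing $P_s$ is nondecreasing in $s$. Rank the names first by the position of their range in the cascade, and then by $s$.

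Define $f(j)=(s,a(s))$, where $s$ is the first name in this ranking with $j\in P_s$. Put $f(j)=0$ if there is no such name.

More generally, a *labeling* is a map $Y\to\{0\}\cup([m]\times[M])$ that uses at most $m$ nonzero labels. For a label $\lambda=(s,a)$, let $\mathbf u_j^\lambda$ be the vector assigned to $j$ by the head that owns order $a$. Define

$$\Phi(f)=\Big(\sum_{j:f(j)=\lambda}\sigma_j\mathbf u_j^\lambda\Big)_{\lambda\ne0},\qquad\|\Phi\|_*=\sum_\lambda\|\Phi_\lambda\|.$$

Each $D_i$ is a union of label classes of its own head. By the triangle inequality, it suffices to bound $\mathbb E\max_f\|\Phi(f)\|_*$ over cascade labelings.

**Step 2: Approximation using $J$ colors.** For an integer $J\ge2$, define a class $\mathcal G_J$ of labelings as follows. Choose a nondecreasing map $a:[m]\to[M]$, a prefix $P_s$ of order $a(s)$ for each $s$, a coloring $\chi:[m]\to[J]$, and a ranking of $[m]$. Put

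$$E_s=P_s\setminus\bigcup_{s'<s,\ \chi(s')=\chi(s)}P_{s'}.$$

Let $\tau(j)=(s,a(s))$ for the first name $s$ in the ranking with $j\in E_s$, and let $\tau(j)=0$ if there is none. The class $\mathcal G_J$ consists of all such $\tau$.

We claim that every cascade labeling $f$ is within distance $2N/J$ of $\mathcal G_J$. Use the prefixes and the ranking of the cascade. Give each $R_i$ an independent uniform color, shared by all its prefixes.

If $f(j)=0$, then $\tau(j)=0$. Suppose that $f(j)=(s,a(s))$. If $j\in E_s$, then $\tau(j)=f(j)$, because $E_{s'}\subseteq P_{s'}$ for all $s'$. No prefix of the same range with a smaller name contains $j$. Thus $j\notin E_s$ requires another range of the cascade that contains $j$ and has the same color. This has probability at most $|\{i:j\in R_i\}|/J$. Summing over $j$ gives

$$\mathbb E\operatorname{dist}(f,\tau)\le\frac1J\sum_i|R_i|\le\frac{2N}J,$$

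which proves the claim.

**Step 3: Counting restrictions.** Let $Z\subseteq Y$ have at most $z$ elements. We claim that the restriction of $\tau\in\mathcal G_J$ to $Z$ is determined by $a$, $\chi$, the sizes $|E_s\cap Z|$, and the number of elements of $Z$ that receive each name $s$.

First, these data determine the sets $E_s\cap Z$ by induction on $s$. The union of the earlier prefixes of color $\chi(s)$ equals the union of the earlier sets $E_{s'}$ of that color. After deleting this union from $Z$, the set $E_s\cap Z$ consists of the first $|E_s\cap Z|$ remaining elements in order $a(s)$.

Second, suppose that $\tau$ and $\tau'$ have the same data, but possibly different rankings. They give nonzero labels to the same elements of $Z$. Let $\pi(\lambda)$ be the position of the name of $\lambda$ in the ranking used by $\tau$. Every labeled $j\in Z$ satisfies $\pi(\tau(j))\le\pi(\tau'(j))$. The sums of the two sides over $j$ agree, because the label counts agree. Hence equality holds for each $j$, and the claim follows.

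There are at most $4^m$ choices of $a$ and $J^m$ choices of $\chi$. Sets $E_s$ of one color are disjoint, so $\sum_s|E_s\cap Z|\le Jz$. The label counts sum to at most $z$. The number of restrictions is therefore at most

$$4^mJ^m\binom{Jz+m}m\binom{z+m}m\le\big(4e^2J^2(1+z/m)^2\big)^m.\tag{3}$$

**Step 4: Nets.** Let $\mathcal N_J\subseteq\mathcal G_J$ be a maximal set with pairwise distances greater than $N/J$. By Step 2, every cascade labeling is within distance $3N/J$ of $\mathcal N_J$. We show that

$$\ln|\mathcal N_J|\le m(13+8\ln J).\tag{4}$$

Assume $|\mathcal N_J|\ge2$, put $y=m^{-1}\ln|\mathcal N_J|$, and draw $z=\lceil2Jmy\rceil$ independent uniform elements of $Y$. Two distinct members of $\mathcal N_J$ agree on all of them with probability at most $e^{-z/J}\le|\mathcal N_J|^{-2}$. Some draw therefore distinguishes all pairs. Since $1+z/m\le2J(1+y)$, Equation (3) gives

$$e^y\le16e^2J^4(1+y)^2\le64e^2J^4e^{y/2}.$$

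Here we used $1+y\le2e^{y/4}$. Taking logarithms proves (4).

**Step 5: Chaining.** Let $\tau,\tau'$ be labelings at distance at most $D$, and put $X=\|\Phi(\tau)-\Phi(\tau')\|_*$. At most $2m$ components of the difference are nonzero, and together they contain at most $2D$ signed terms. Second moments and Cauchy–Schwarz give $\mathbb EX\le2\sqrt{mD}$.

The variable $X$ depends on at most $D$ signs, and changing one sign changes $X$ by at most $4$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{\alpha(X-\mathbb EX)}\le e^{2D\alpha^2}$ for all $\alpha>0$. The maximum of $W$ such variables consequently has expectation at most

$$2\sqrt{mD}+\sqrt{8D\ln W}.\tag{5}$$

For a cascade labeling $f$, let $f_0=0$. For $i\ge1$, choose $f_i\in\mathcal N_{2^i}$ within distance $3N/2^i$ of $f$. Then $f_i=f$ for large $i$, and $\operatorname{dist}(f_i,f_{i-1})\le9N/2^i$. By (4), there are at most $\exp(2m(13+6i))$ possible pairs $(f_i,f_{i-1})$. Telescoping and applying (5), we obtain

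$$\mathbb E\max_f\|\Phi(f)\|_*\le3\sqrt{mN}\sum_{i\ge1}2^{-i/2}\big(2+4\sqrt{13+6i}\big).$$

The series converges and $m=10M$. ∎

*Proof of Theorem B.2.* Put $C_2=\max\{2,8C_1\}$ and $\eta=C_2\sqrt{M/N}$. If $N<4M$, then $\eta\ge1$ and $x=-\mathbf 1$ works.

Otherwise, let $K=\lfloor N/(4M)\rfloor\ge N/(8M)$ and $F_0=\{j:\rho(j)\le K\}$. Then $|F_0|\le N/4$. Apply Lemma B.4 with all vectors on $F_0$ replaced by zero. With probability at least $1/2$, the maximum in that lemma is at most $2C_1\sqrt{MN}$. Fix such signs $\sigma$.

Start with $F=F_0$. Call a range *unbalanced* if

$$\Big\|\sum_{j\in R\setminus F}\sigma_j\mathbf u_j^R\Big\|>\eta|R|.$$

Given an unbalanced range, represent it with at most one prefix per order, and discard the prefixes contained in $F_0$. This leaves the left side unchanged and does not increase the right side. Call the resulting range $R_i$, and let $r_i\ge1$ be its number of prefixes. Different orders pick different elements, so Lemma B.3 gives $|R_i|\ge Kr_i$.

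Add $R_i$ to $F$. Repeat until no unbalanced range remains or $\sum_i|R_i|$ first exceeds $N/4$.

In the second case, $\sum_i|R_i|\le5N/4$ and $\sum_ir_i\le5N/(4K)\le10M$. The chosen ranges thus form a cascade. Its sum in Lemma B.4 exceeds $\eta N/4\ge2C_1\sqrt{MN}$, contrary to the choice of $\sigma$.

The process therefore ends with no unbalanced range and $|F|\le N/2$. Put $x=0$ on $F$ and $x=\sigma$ elsewhere. Replacing $x$ by $-x$ if necessary makes at least $N/4$ entries equal to $-1$. ∎

### B.3 Upper Bounds

*Proof of Theorem 4.3.* Replace each vector $\mathbf u$ by $(\mathbf u,1)/\sqrt2$. For these vectors, define the *error* of $w$ as the maximum of $\|\sum_{j\in R}(w_j-1)\mathbf u_j^R\|/|R|$ over nonempty ranges. It suffices to achieve error $\varepsilon/\sqrt2$. Whenever the error is at most $1/\sqrt2$, the last coordinate gives

$$\sum_{j\in R}w_j\le2|R|\qquad\text{for every range }R.\tag{6}$$

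Start with $w=\mathbf 1$. All nonzero weights will be powers of two.

**One step.** Suppose that $w$ has $N$ nonzero entries and satisfies (6). Put

$$L=\log(8n/N),\qquad\psi(N)=\sqrt{M\log(8n/N)/N}.$$

The whole set is a range, so the total weight is at most $2n$. Fewer than $N/2$ elements have weight above $4n/N$. The other elements of the support form at most $L$ classes of equal weight. Classes with fewer than $N/(4L)$ elements contain fewer than $N/4$ elements in total. The remaining classes therefore contain at least $N/4$ elements.

Apply Theorem B.2 separately to each remaining class, put $x_j=0$ elsewhere, and replace $w_j$ by $w_j(1+x_j)$. At least $N/16$ weights become zero. Since the weight is constant on each class,

$$\Big\|\sum_{j\in R}x_jw_j\mathbf u_j^R\Big\|\le2C_2\psi(N)\sum_{j\in R}w_j\le4C_2\psi(N)|R|.$$

**Iteration.** Let $A=2(128C_2)^2$ and $k=AM\varepsilon^{-2}\log(2+\varepsilon^2n/M)$. If $k\ge n$, keep $w=\mathbf 1$. Otherwise, repeat the step while $N>k$.

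Consider any initial sequence of steps. Read backwards, the support sizes at which they were performed exceed $k,\ (16/15)k,\ (16/15)^2k$, and so on. Their total error is at most

$$4C_2\psi(k)\sum_{i\ge0}(15/16)^{i/2}\le128C_2\psi(k)\le\varepsilon/\sqrt2.$$

The last inequality holds because $8n/k\le\varepsilon^2n/M$, which gives $\psi(k)\le\varepsilon/\sqrt A$. By induction, (6) holds before every step. The final weights have the required error and at most $k$ nonzero entries. ∎

Two short lemmas transfer this result to attention.

**Lemma B.5.** *Let $a_j\ge0$ and $y_j\in\mathbb R$. Suppose that $\|\sum_{j\in R}y_j\mathbf u_j\|\le\eta|R|$ for every set $R=\{j:a_j>t\}$ with $t\ge0$. Then $\|\sum_jy_ja_j\mathbf u_j\|\le\eta\sum_ja_j$.*

*Proof.* Write $a_j=\int_0^\infty\mathbf 1[a_j>t]\,dt$ and apply the triangle inequality. ∎

**Lemma B.6.** *Let $\mathbf u_j=(\mathbf v_j,1)/\sqrt2$. Suppose that, in every head,*

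$$\Big\|\sum_j(w_j-1)a_j\mathbf u_j\Big\|\le\frac\varepsilon3\sum_ja_j\tag{7}$$

*holds for $a_j=c_j$, and for $a_j=\varphi(\operatorname{Score}(\mathbf q,\mathbf k_j))$ with every $\mathbf q$. Then $w$ is an $\varepsilon$-sample.*

*Proof.* Write $\operatorname{Attn}_w(\mathbf q)=\mathbf a_w/Z_w$ as numerator over denominator, and drop the subscript when $w=\mathbf 1$. By (7), both $\|\mathbf a_w-\mathbf a\|$ and $|Z_w-Z|$ are at most $\sqrt2\,\varepsilon Z/3$. Since $\|\mathbf a_w\|\le Z_w$,

$$\Big\|\frac{\mathbf a_w}{Z_w}-\frac{\mathbf a}Z\Big\|\le\frac{\|\mathbf a_w-\mathbf a\|}Z+\frac{\|\mathbf a_w\|}{Z_w}\cdot\frac{|Z-Z_w|}Z\le\varepsilon.\qquad∎$$

**Theorem B.7.** *Let $0<\varepsilon\le1$ and $T=h2^d$. Every layer has:*

1. *a weight vector of size $O(T\varepsilon^{-2}\log(2+\varepsilon^2n/T))$ that is an $\varepsilon$-sample for all nondecreasing $\varphi\ge0$;*
2. *an $\varepsilon$-sample of size $O(T\varepsilon^{-2})$ for $\varphi=\exp$.*

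*Proof.* For the first part, use the order system of the layer, where $T\le M\le2T$. By (1) and monotonicity,

$$\{j:\varphi(\operatorname{Score}(\mathbf q,\mathbf k_j))>t\}=\bigcup_{S\subseteq[d]}\Big\{j:\varphi\Big(\frac{\mathbf k_j(S)+\mathbf q([d]\setminus S)}{\sqrt d}\Big)>t\Big\}.$$

Each set on the right is a prefix, so the union is a range. The sets $\{j:c_j>t\}$ are also ranges. Apply Theorem 4.3 with error $\varepsilon/3$, followed by Lemmas B.5 and B.6.

For the second part, we avoid weight classes by sorting again at each step. Let the current weights $w$ have support of size $N$. In each head, order this support by decreasing $w_j\exp(\mathbf k_j(S)/\sqrt d)$, once for each $S$, and also by decreasing $w_jc_j$. We have

$$w_je^{\operatorname{Score}(\mathbf q,\mathbf k_j)}=\max_S\Big(e^{\mathbf q([d]\setminus S)/\sqrt d}\cdot w_je^{\mathbf k_j(S)/\sqrt d}\Big).$$

Hence, for every sequence $(a_j)$ in Lemma B.6, the superlevel sets of $(w_ja_j)$ are ranges of the new orders. Theorem B.2 and Lemma B.5 give one coloring $x$ such that, for all these sequences,

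$$\Big\|\sum_jx_jw_ja_j\mathbf u_j\Big\|\le C_2\sqrt{M/N}\sum_jw_ja_j.$$

Replace $w_j$ by $w_j(1+x_j)$. This removes at least a quarter of the support.

While (7) holds, its last coordinate gives $\sum_jw_ja_j\le2\sum_ja_j$. A step then adds at most $2C_2\sqrt{M/N}$ to the relative error in (7). Start from $w=\mathbf 1$ and continue while $N>k=(48C_2)^2M/\varepsilon^2$. The error after any number of steps is at most

$$2C_2\sqrt{M/k}\sum_{i\ge0}(3/4)^{i/2}\le16C_2\sqrt{M/k}=\varepsilon/3.$$

Thus (7) holds throughout, and Lemma B.6 applies. ∎

### B.4 Lower Bounds

**Theorem B.8.** *Let $d\ge2$, $0<\varepsilon\le1/12$, $T=h2^d$ and $p_*=\min\{d_v,\varepsilon^{-2}\}$. Then*

$$k^*_{\operatorname{ReLU}}=\Omega\Big(\min\Big\{n,\ Tp_*\log\Big(2+\frac n{Tp_*}\Big)\Big\}\Big),\qquad k^*_{\exp}=\Omega(\min\{n,Tp_*\}).$$

*If $n\le h(2^d-2)$, both quantities equal $n$. These bounds hold for any prescribed positive leaks.*

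*Proof.* Put $G=h(2^d-2)\ge T/2$ and $p_0=\min\{d_v,\lfloor1/(144\varepsilon^2)\rfloor\}$. Then $p_*/288\le p_0\le p_*$. Let $g,p,L$ be positive integers with

$$g\le G,\qquad p\le p_0,\qquad gp(4^L-1)/3\le n.$$

**Construction.** Among nonempty proper subsets of $[d]$, define

$$\gamma=\max_{S\ne S'}\frac{|S\cap S'|}{\sqrt{|S||S'|}}\in[0,1).$$

For $\ell\in[L+1]$, put $\theta_\ell=1-(1-\gamma)2^{\ell-L-1}$. Thus $1>\theta_1>\dots>\theta_{L+1}=\gamma$.

Choose $g$ distinct pairs $(b,S)$, where $b$ is a head and $S$ is a nonempty proper subset. Each pair receives its own *cluster* of tokens, divided into *cells* $(\ell,i)\in[L]\times[p]$. Cell $(\ell,i)$ has $4^{\ell-1}$ tokens. In head $b$, their keys and values are

$$\mathbf k=\beta\Big(\frac{\theta_\ell\mathbf 1_S}{\sqrt{|S|}}-\mathbf 1\Big),\qquad\mathbf v=(-1)^\ell\mathbf e_i,$$

where $\beta$ will be large. In the other heads, these tokens are *idle*, with key $-\beta\mathbf 1$ and value $0$. Leftover tokens are idle in all heads.

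For $\theta\in[\gamma,1]$, let $\mathbf q_S(\theta)$ have entries $-\beta$ on $S$ and

$$\beta\,\frac{|S|-\theta\sqrt{|S|}}{d-|S|}\ge0$$

outside $S$. All key entries lie in $[-\beta,0]$. The score therefore takes the key entries on $S$ and the query entries outside $S$. A key of cluster $(b,S')$ at level $t$ has score

$$\beta\sqrt{|S|/d}\,\Big(\theta_t\frac{|S\cap S'|}{\sqrt{|S||S'|}}-\theta\Big).\tag{8}$$

The last factor is $\theta_t-\theta$ when $S'=S$. For every other token in head $b$, including idle tokens, the corresponding factor is at most $\gamma-\theta\le0$.

**ReLU.** Fix a cluster $(b,S)$ and a level $\ell\in[L]$, and use the query $\mathbf q_S(\theta_{\ell+1})$. Only levels $t\le\ell$ of this cluster have positive scores, and these scores are proportional to $2^{\ell+1}-2^t$.

Let $W$ be the total score of one cell at level $\ell$. The earlier cells with the same $i$ contain less than a third as many tokens, each with less than twice the score. Their total score is at most $2W/3$. For large $\beta$, the denominator is at most $2pW$, including all leaks. Consequently,

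$$(-1)^\ell\operatorname{Attn}_{\mathbf 1}(\mathbf q_S(\theta_{\ell+1}))[i]\ge\frac1{6p}\qquad\text{for all }i\in[p].$$

Let $w$ be an $\varepsilon$-sample. Call $i$ *good for $\ell$* if coordinate $i$ of its output on this query is nonzero with sign $(-1)^\ell$. At least $3p/4$ coordinates are good for each $\ell$. Otherwise, the error would exceed $\sqrt{p/4}/(6p)=1/(12\sqrt p)\ge\varepsilon$.

Let $\omega_{t,i}$ be the total weight given by $w$ to cell $(t,i)$, and let $s_i$ count the levels with $\omega_{t,i}>0$. By (8), coordinate $i$ of $\operatorname{Attn}_w(\mathbf q_S(\theta))$ has the sign of

$$H_i(\theta)=\sum_t(-1)^t\omega_{t,i}\operatorname{ReLU}(\theta_t-\theta).$$

This function is continuous and has $s_i+1$ affine pieces, the rightmost of which is identically zero.

If $i$ is good for both $\ell$ and $\ell+1$, then $H_i$ has a zero in $(\theta_{\ell+2},\theta_{\ell+1})$ and is nonzero at both endpoints. Zeros obtained from different $\ell$ are separated by a point where $H_i\ne0$, so they lie in different affine pieces. None lies in the rightmost piece. There are thus at most $s_i$ such values of $\ell$.

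For each $\ell<L$, at least $p/2$ coordinates are good for both $\ell$ and $\ell+1$. This gives $\sum_is_i\ge p(L-1)/2$. Also, $s_i\ge1$ whenever $i$ is good for level $1$, so $\sum_is_i\ge3p/4$. Every cluster therefore contributes at least $pL/4$ kept tokens, and the sample has size at least $gpL/4$.

**Softmax.** Take $L=1$ and $\theta=(\theta_1+\gamma)/2$. As $\beta\to\infty$, the scores in the chosen cluster tend to $+\infty$, and all other scores tend to $-\infty$. For large $\beta$, each of the first $p$ coordinates of the full output is at most $-1/(2p)$. Moreover, every token $j$ outside the cluster has exponentiated score at most $c_j/(3p)$.

Whatever the weights, the outside tokens then contribute at most $1/(3p)$ in absolute value to any output coordinate. If cell $(1,i)$ has no kept token, the error in coordinate $i$ is at least $1/(6p)$. As before, at least $3p/4$ cells of each cluster must contain a kept token.

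**Choice of parameters.** Suppose first that $y=n/(Gp_0)\ge1$. Take $g=G$ and $p=p_0$. For softmax, take $L=1$. For ReLU, take

$$L=\lfloor\log_4(1+3y)\rfloor\ge\tfrac14\log(2+y)\ge\tfrac14\log\big(2+n/(Tp_*)\big).$$

Since $gp\ge Tp_*/576$, both bounds follow.

If $n<Gp_0$, take $L=1$, $p=\min\{p_0,n\}$ and $g=\lfloor n/p\rfloor\le G$. Then $gp\ge n/2$, so at least $n/8$ tokens are needed.

Finally, if $n\le G$, take $p=L=1$ and $g=n$. Every cluster is a single token, and each must be kept. ∎

The next result covers samplers that create new tokens, including the pairwise mixtures of SFT. Attention over any $k$ tokens has all its outputs in a subspace of dimension at most $k$.

**Theorem B.9.** *For $d\ge2$ and $d_v\ge n$, there is a ReLU maxout head with the following property. Every linear subspace within distance $1/4$ of all its outputs has dimension $\Omega(\min\{n,2^d\log(2+n/2^d)\})$.*

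*Proof.* Use the preceding keys and parameter choices with $h=1$ and with $p_0$ replaced by $1$. There are $D=gL\le n$ cells, and $D$ is at least a constant times the claimed bound. Give each cell a different standard basis vector as its value.

Let $\mathbf Y$ be the $D\times D$ matrix whose rows are the outputs on the queries $\mathbf q_S(\theta_{\ell+1})$. The denominator bound $2W$ shows that its diagonal entries are at least $1/2$. Its rows have norm at most one.

After projecting the subspace onto these $D$ coordinates, let $k$ be its dimension and $\Pi$ its orthogonal projector. Each row of $\mathbf Y(I-\Pi)$ has norm at most $1/4$. Hence

$$\frac D2\le\operatorname{tr}\mathbf Y=\operatorname{tr}(\mathbf Y\Pi)+\operatorname{tr}(\mathbf Y(I-\Pi))\le\sqrt{Dk}+\frac D4,$$

and $k\ge D/16$. ∎

### B.5 Analysis of the Draft Sampler

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If the $\xi_j$ are independent mean-zero vectors with $\|\xi_j\|\le\Lambda$ and $\sum_j\mathbb E\|\xi_j\|^2\le V$, then

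$$\Pr\Big[\Big\|\sum_j\xi_j\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2V+2\Lambda t/3}\Big).$$

**Theorem B.10.** *Let $\varepsilon,\delta\in(0,1)$ and $B=72\varepsilon^{-2}\ln(4Mn^2/\delta)$. With probability at least $1-\delta$, the draft sampler satisfies (2). Its expected size is $O(MB\log(2+n/(MB)))$.*

*Proof.* Each of the $\lceil n/M\rceil$ rounds has at most $M$ elements. Summing $M\min\{1,B/t\}$ over the rounds $t$ gives the size bound.

Elements of the first two rounds have weight one. Divide the others into the sets $Y_\ell=\{j:2^\ell<\rho(j)\le2^{\ell+1}\}$ for $\ell\ge1$. On $Y_\ell$, the vectors $(w_j-1)\mathbf u_j$ have mean zero. Both their norms and their second moments are at most $\Lambda=2^{\ell+1}/B$.

Fix a range $R$ that is a union of $r\ge1$ nonempty prefixes, and put $H=|R\cap Y_\ell|+r2^\ell$. Bernstein's inequality with $V=\Lambda H$ gives

$$\Pr\Big[\Big\|\sum_{j\in R\cap Y_\ell}(w_j-1)\mathbf u_j^R\Big\|\ge\frac{\varepsilon H}3\Big]\le2e^{-\varepsilon^2H/(36\Lambda)}\le2\Big(\frac\delta{4Mn^2}\Big)^r.$$

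There are at most $(Mn)^r$ choices of $r$ prefixes and at most $n$ nonempty sets $Y_\ell$. The probability that any of these events occurs is at most $2n\sum_{r\ge1}(\delta/(4n))^r\le\delta$.

Suppose that none occurs. Represent an arbitrary range $R$ with at most one prefix per order, and let $r_\ell$ count its prefixes that meet $Y_\ell$. These prefixes alone determine $R\cap Y_\ell$. By Lemma B.3, $R$ contains $r_\ell2^{\ell-1}$ distinct elements picked in rounds $2^{\ell-1}+1,\dots,2^\ell$. Hence $\sum_\ell r_\ell2^\ell\le2|R|$, and

$$\Big\|\sum_{j\in R}(w_j-1)\mathbf u_j^R\Big\|\le\frac\varepsilon3\sum_\ell\big(|R\cap Y_\ell|+r_\ell2^\ell\big)\le\varepsilon|R|.\qquad∎$$

By Lemmas B.5 and B.6, running this sampler on the order system of a layer with parameter $\varepsilon/3$ gives, with probability at least $1-\delta$, an $\varepsilon$-sample for every nondecreasing $\varphi\ge0$.
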